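# LevelBoost: Matching Exponents for Boosting Real-Valued Weak Hypotheses When Features Go Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting makes a weak learner accurate in few calls. We show that it cannot, in few calls, also protect against missing features. Suppose a weak learner achieves edge $\gamma$ whichever $k$ features are withheld. Its hypotheses are real-valued, have second moment at most one, and read at most $q$ features, where a feature may be a clump of many measurements. We want a pool of these hypotheses whose survivors, after any $k$ features are lost, can be combined to reach error $\epsilon$.

For $\gamma\le 1/4$, $\epsilon\le 1/7$ and $k\ge (q/(\gamma\epsilon))^4$, the worst-case number of calls is $k^{\Theta(q/(\gamma\sqrt\epsilon))}$. The lower bound holds for every combining rule. The upper bound comes from an algorithm, LevelBoost, that is given the distribution and unlimited computation. If the rule must be a vote with nonnegative weights, the answer rises to $k^{\Theta(q/(\gamma^2\epsilon))}$. Even ordinary decision stumps with edge $\Omega(k^{-3/2})$ under every reweighting can require $\binom{2k}{k}$ calls.

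## 1. Motivation

A hospital predicts risk from the reports of several laboratories. Each report lists many measurements, and on a given day up to $k$ reports fail to arrive. Suppose the data are redundant enough that, whichever reports are absent and however the patients are reweighted, some remaining measurement predicts the outcome slightly better than chance. Boosting then gives a small, accurate model for each pattern of absences. Training a separate model for every pattern is expensive, so we would like the patterns to share their weak hypotheses. How much sharing is possible?

O'Sullivan, Langford, Caruana and Blum (2000) studied this question for *strong* base learners. They showed that $O(k)$ calls protect against $k$ corrupted features when a hypothesis needs one intact feature, and that $O(k^2)$ calls do so when it needs two. They proposed the FeatureBoost algorithm, suggested combining it with AdaBoost, and left open whether it has guarantees like AdaBoost's. Robustness alone costs a polynomial in $k$ in their two settings, and accuracy alone costs a polynomial in $1/\gamma$. Can we have both for a polynomial in $k$ and $1/\gamma$?

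Under the weak learning assumption just described, we cannot. The edge enters the *exponent* of $k$. The direct combination of the two methods has an exponent proportional to $1/\gamma^2$. For real-valued weak hypotheses, fixed small error and large $k$, we show that this is optimal for nonnegative votes, and that the best exponent over all combining rules is proportional to $1/\gamma$.

The argument has four steps:

1. Define robust boosting and analyze the direct combination.
2. Construct problems on which little sharing is possible.
3. Give an algorithm, LevelBoost, that matches the main construction.
4. Compare the resulting exponents.

## 2. A Framework for Robust Boosting

Examples $(x,y)$ are drawn from a distribution $D$, with $y\in\{-1,1\}$. The input has $n$ features. A feature may be a vector of measurements that go missing together. All expectations and norms are under $D$. Fix integers $k,q\ge1$ and reals $0<\gamma\le1$ and $0<\epsilon<1/2$, and write
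$$\tau=\frac1{\gamma\sqrt\epsilon}.$$

A *weak hypothesis* is a real function $h$ of a set $S_h$ of at most $q$ features, with $\mathbb E h^2\le1$. This includes $\pm1$-valued hypotheses. It *survives* a set $S$ of missing features if $S_h\cap S=\emptyset$. A *reweighting* is a bounded function $w\ge0$ of the example with $\mathbb Ew=1$.

A *weak learner* $A$ takes a set $S$ of at most $k$ features and a reweighting $w\le1/\epsilon$. It returns a weak hypothesis $h$ that survives $S$ and has edge
$$\mathbb E[wyh]\ge\gamma .$$
We call $A$ *unrestricted* if it does this for every reweighting. Our upper bounds do not need an unrestricted learner.

A *pool* is a set of hypotheses returned by $A$. It is *$k$-robust* if, for every $S$ with $|S|\le k$, some function of the surviving hypotheses has error at most $\epsilon$. It is *$k$-robust for votes* if that function can be taken to be a threshold of a nonnegative weighted sum. The function may depend on $S$. Taking one such function for each $S$ gives a $k$-robust set in the sense of O'Sullivan et al. (2000).

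We count only calls to $A$. The booster knows $D$ and has unlimited computation.

The direct strategy keeps a list of accurate votes. While some set $S$ of at most $k$ features touches every vote on the list, it runs a boosting algorithm with $S$ withheld and appends the result. Known tools give the following bound.

**Theorem 1** *Let $T=\lfloor\tau^2\rfloor+1$. The direct strategy produces a pool that is $k$-robust for votes in at most $T\binom{k+qT}{k}$ calls.*

**Proof:** Fix $S$. We boost by projected gradient descent (Zinkevich, 2003) on the closed convex set $K\subseteq L_2(D)$ of reweightings bounded by $1/\epsilon$. Put $w_1=1$, $h_i=A(S,w_i)$ and $\eta=1/\sqrt{\epsilon T}$. Let $w_{i+1}$ be the projection of $w_i-\eta yh_i$ onto $K$. For every $w\in K$,
$$\|w_{i+1}-w\|_2^2\le\|w_i-w\|_2^2-2\eta\,\mathbb E[(w_i-w)yh_i]+\eta^2 .$$
Sum over $i\le T$ and use $\|1-w\|_2^2\le1/\epsilon$. The vote $F=\sum_ih_i$ then satisfies
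$$\mathbb E[wyF]\ge T\gamma-\sqrt{T/\epsilon}>0 .$$
If the event $yF\le0$ had probability at least $\epsilon$, its normalized indicator would lie in $K$ and violate this. So the vote has error below $\epsilon$.

Let $S_i$ be the $i$th withheld set and $U_i$ the set of features read by the $i$th vote. Then $U_i\cap S_i=\emptyset$, and $U_i\cap S_j\ne\emptyset$ for $i<j$. The skew Bollobás theorem (Frankl, 1982; Kalai, 1984) says that such a sequence, with $|U_i|\le a$ and $|S_i|\le b$, has length at most $\binom{a+b}{b}$. Take $a=qT$ and $b=k$. ∎

## 3. A Hard Case for Robust Boosting

All our examples share one layout, which depends on an integer $r\ge1$. There are $n=k+qr$ features, divided as evenly as possible into $r$ classes. Each class has at least $q+\lfloor k/r\rfloor\ge k/r$ features. A *player* is a set of $q$ features from one class, and a *team* is a set of $r$ players. When $q=1$, a player is just a feature.

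Every deletion of at most $k$ features leaves a whole team intact. Indeed, if class $i$ retains $a_i$ features, the number of intact players is
$$\sum_i\binom{a_i}{q}\ge\sum_i(a_i-q+1)\ge r .$$

Call a team *critical* if some deletion of $k$ features leaves exactly its players intact. Every team with one player from each class is critical, and each class has at least $(k/(qr))^q$ players. So the number $\nu$ of critical teams satisfies
$$\nu\ge\Big(\frac{k}{qr}\Big)^{qr},\qquad\text{and}\qquad \nu=\binom{k+r}{r}\ \text{ when }q=1. \tag{1}$$

There will be one measurement $z_{Q,I}$ for each team $I$ and each player $Q\in I$. It is stored in the features of $Q$, as $q$ additive shares if $q>1$. Each weak hypothesis will be a function of one measurement $z_{Q,I}$, with $S_h=Q$.

We also use a standard fact about Gaussians. Let $p_+$ and $p_-$ be Gaussian densities with identity covariance and means $s$ and $-s$, where $\|s\|\le1$. With $\Phi$ the standard normal distribution function,
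$$\tfrac12\int\min(p_+,p_-)=\Phi(-\|s\|)\ge\Phi(-1)>0.158 . \tag{2}$$
The left side is the least possible error in telling the two densities apart under a uniform prior.

We want the measurements of a team to determine the label. We also want everything that the same players hold for *other* teams to leave the label in doubt. The Shapley values of a random game have both properties.

**Theorem 2** *Let $\gamma\le1/4$, $\epsilon\le1/7$ and $r=\lfloor\tau/10\rfloor$. For all $k$ and $q$ there is a problem with $k+qr$ features and an unrestricted weak learner for which every $k$-robust pool has at least $\nu$ members, with $\nu$ as in (1).*

**Proof:** The assumptions give $r\ge1$. A *game* is a real function $G$ on sets of at most $r$ players that vanishes on teams. For a team $I$ and $Q\in I$, define
$$z_{Q,I}(G)=\operatorname*{avg}_X\,\big[G(X)-G(X\cup\{Q\})\big],$$
where $X$ is the set of players preceding $Q$ in a uniformly random ordering of $I$. Up to sign, this is the value of Shapley (1953). It is linear in $G$. Along each ordering the differences telescope, so
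$$\sum_{Q\in I}z_{Q,I}(G)=G(\emptyset). \tag{3}$$

Let $u_I$ be the game that equals $1$ on the proper subsets of $I$ and $0$ elsewhere. Then
$$z_{Q,J}(u_I)=0\qquad\text{whenever }Q\in I\cap J\text{ and }J\ne I. \tag{4}$$
To see this, take $X\subseteq J\setminus\{Q\}$. If $X\not\subseteq I$, then $u_I(X)=u_I(X\cup\{Q\})=0$. If $X\subseteq I$, then $X\cup\{Q\}\subseteq I\cap J\subsetneq I$, and both values are $1$.

*The distribution.* Draw the following independently:

- a uniform label $y$;
- a coin $\beta\in\{0,1\}$ with $\Pr[\beta=1]=7\epsilon$;
- for each set $X$ of $j$ players, $1\le j<r$, a centered Gaussian $g_X$ of variance $v_j=\pi\binom rj\sqrt{j(r-j)}$.

Set $G(\emptyset)=y$ and $G(X)=\beta g_X$. The measurements are $z_{Q,I}=z_{Q,I}(G)$. By convexity of the integrand,
$$\sum_{j=1}^{r-1}\frac1{\sqrt{j(r-j)}}\le\int_0^r\frac{dx}{\sqrt{x(r-x)}}=\pi. \tag{5}$$

*The weak learner.* The coefficient of $y$ in $z_{Q,I}$ is $1/r$. For a $j$-subset $X$ of $I$, the coefficient of $G(X)$ is $1/\big(r\binom{r-1}{j}\big)$ if $Q\notin X$, and $-1/\big(r\binom{r-1}{j-1}\big)$ if $Q\in X$. For each $1\le j<r$, the squares of these coefficients sum to
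$$\frac1{r^2\binom{r-1}{j}}+\frac1{r^2\binom{r-1}{j-1}}=\frac1{\binom rj\,j(r-j)} .$$
With (5), this gives
$$z_{Q,I}=y/r+\beta N_{Q,I}, \tag{6}$$
where $N_{Q,I}$ is a centered Gaussian of variance at most $\pi^2$, independent of $(y,\beta)$.

Put $\sigma^2=r^{-2}+7\pi^2\epsilon$ and $h_{Q,I}=z_{Q,I}/\sigma$, so that $\mathbb Eh_{Q,I}^2\le1$. By (3), on every example,
$$\frac1r\sum_{Q\in I}y\,h_{Q,I}=\frac1{\sqrt{1+7\pi^2\epsilon r^2}}\ge\frac1{\sqrt{1+0.7/\gamma^2}}\ge\gamma .$$
Given $S$ and any reweighting, the learner picks an intact team and returns the best of its $r$ hypotheses.

*The size of the pool.* Suppose a pool has fewer than $\nu$ members. Then for some critical team $I$ it contains none of the hypotheses $h_{Q,I}$. Delete $k$ features so that only the players of $I$ are intact. Every surviving hypothesis is some $h_{Q,J}$ with $Q\in I$ and $J\ne I$. By (4), all the survivors are functions of
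$$\widetilde G=G-y\,u_I .$$

Condition on $\beta=1$. We have $\widetilde G(\emptyset)=0$. Given $y$, the coordinates $\widetilde G(X)$ with $1\le|X|<r$ are independent Gaussians with means $-y\,u_I(X)$ and variances $v_{|X|}$. After scaling them to unit variance, their mean vector has squared length
$$\sum_{j=1}^{r-1}\frac{\binom rj}{v_j}\le1$$
by (5). By (2), every function of the survivors errs with conditional probability above $0.158$. Its overall error exceeds $7\epsilon\cdot0.158>\epsilon$. ∎

For $q=1$ the pool must contain a separate hypothesis for each of the $\binom nk$ ways to delete $k$ features. No booster then makes fewer calls than there are deletion patterns, although every hypothesis reads a single feature.

A similar bound holds for $\pm1$-valued hypotheses. A *stump* is a hypothesis $\pm\operatorname{sign}(z_{Q,I}-\theta)$.

**Theorem 3** *Fix $k,q,r\ge1$, and let $W\le rn^{qr}$ be the number of measurements. In each case below there is a problem on which, for every pool of fewer than $\nu$ stumps, some deletion of $k$ features forces error above $1/7$.*

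*(a) For any given $L\ge1$: after any $k$ deletions, and under any reweighting $w\le L$, some surviving stump has edge $\Omega\big(1/(r\sqrt{\log(2rL)})\big)$.*

*(b) After any $k$ deletions, and under any reweighting at all, some surviving stump has edge $\Omega\big(1/(r\sqrt{\log (2W)})\big)$.*

**Proof:** Use the preceding construction with $\beta=1$ always. Stumps are functions of measurements, so the preceding argument forces error above $0.158$.

Let $M=1+\pi s$ with $s\ge0$. By (6) and the Gaussian tail bounds, each measurement $z$ satisfies
$$\Pr[|z|>M]\le e^{-s^2/2},\qquad \mathbb E(|z|-M)_+\le\pi e^{-s^2/2}.$$
For $\theta$ uniform in $[-M,M]$, the average of $M\operatorname{sign}(z-\theta)$ is $z$ clipped to $[-M,M]$. Average over $\theta$ and over the players of an intact team $I$. By (3), some surviving stump has edge at least
$$\frac1M\Big(\frac1r-\max_{Q\in I}\mathbb E\big[w\,(|z_{Q,I}|-M)_+\big]\Big).$$

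For (a), choose $s$ with $e^{-s^2/2}=1/(2\pi rL)$. The edge is then at least $1/(2rM)$.

For (b), choose $s$ with $e^{-s^2/2}=1/(100W)$, and condition $D$ on all measurements lying in $[-M,M]$. The edge is now at least $1/(rM)$ under every reweighting. The discarded event has probability at most $0.01$, so the forced error remains above $0.148>1/7$. ∎

Take $q=1$ and $r=k$ in part (b). Then $W\le k4^k$, the edge is $\Omega(k^{-3/2})$, and $\binom{2k}{k}$ stumps are needed. This rules out a bound polynomial in $k$ and $1/\gamma$, even for an unrestricted learner with $\pm1$-valued hypotheses.

For nonnegative votes, a simpler example shows that the exponent in Theorem 1 has the right order.

**Theorem 4** *Let $\gamma\le1/4$, $\epsilon\le1/7$, $r=\lfloor\tau^2/40\rfloor$ and $k\ge qr$. There is a problem with an unrestricted weak learner for which every pool that is $k$-robust for votes has at least $(k/(4qr))^{qr/2}$ members.*

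**Proof:** Keep $y$ and $\beta$ as in Theorem 2. Give each player an independent standard Gaussian $\xi_Q$, and write $\bar\xi_I$ for the average over a team $I$. With $\mu=1/(2\sqrt r)$, set
$$z_{Q,I}=\mu y+\beta(\xi_Q-\bar\xi_I),\qquad h_{Q,I}=\frac{z_{Q,I}}{\sqrt{\mu^2+7\epsilon}} .$$
Then $\mathbb Eh_{Q,I}^2\le1$. On every example, the average of $yh_{Q,I}$ over $Q\in I$ is $(1+28\epsilon r)^{-1/2}\ge\gamma$. This gives the learner.

Let $I$ have one player from each class. Suppose every $h_{Q,J}$ in the pool has $|I\cap J|\le r/2$. Leave only the players of $I$ intact, condition on $\beta=1$, and put $\zeta=\xi+2\mu y\mathbf 1_I$. Each surviving measurement equals
$$z_{Q,J}=\zeta_Q-\bar\zeta_J-\mu\Big(1-\frac{2|I\cap J|}{r}\Big)y .$$
For fixed $\zeta$, this is no larger when $y=1$ than when $y=-1$. A nonnegative vote therefore errs for at least one of the two labels. Given $y$, the vector $\zeta$ is Gaussian with identity covariance and mean $2\mu y\mathbf 1_I$, which has length $1$. By (2), the overall error exceeds $\epsilon$.

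So every such $I$ shares more than $r/2$ players with some team $J$ represented in the pool. Choose the players of $I$ independently and uniformly from their classes. By a union bound over subsets of $J$, a fixed $J$ does this with probability at most $2^r(k/(qr))^{-qr/2}$. The pool therefore has at least $2^{-r}(k/(qr))^{qr/2}\ge(k/(4qr))^{qr/2}$ members. ∎

## 4. LevelBoost

Theorems 1 and 2 leave a quadratic gap in the exponent. LevelBoost (Table 1) closes it by sorting the pool into $t=O(\tau)$ levels. A hypothesis enters a level only if it carries new information about the label and the levels below. Those have limited entropy, which limits the size of the level.

**Parameters.** Let $V=1/\sqrt\epsilon$. If all hypotheses take values in $[-1,1]$, we may instead use $V=4(1+\ln(1/\epsilon))$. Put
$$t=\lfloor4V/\gamma\rfloor+1,\qquad\delta=\frac{\gamma\sqrt\epsilon}{4},\qquad\rho=\frac{\gamma\epsilon}{4},\qquad Z=\frac{k+q}{\gamma\epsilon},\qquad N=\lceil Z^{Cqt}\rceil,$$
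where $C$ is a large absolute constant.

**Rounding.** ROUND clips a hypothesis to $[-1/\rho,1/\rho]$ and rounds it toward zero to a multiple of $\rho$. The result takes at most $\kappa=2\rho^{-2}+1$ values and is no larger in absolute value. The change is at most $\rho+\rho h^2$ pointwise, hence at most $2\rho$ in expectation. Under a reweighting bounded by $1/\epsilon$, the edge falls by at most $\gamma/2$. The algorithm stores rounded hypotheses. If these form a $k$-robust pool, so do the originals.

**Buckets.** Number the features in the order in which they first appear in a returned hypothesis. The first $N$ calls use only numbers up to $qN$. We fix $m$ subsets of $\{1,\dots,qN\}$, called *buckets*, with the following property: for all disjoint $U$ and $S$ with $|U|\le q$ and $|S|\le k$, some bucket contains $U$ and avoids $S$.

A random set that contains each number independently with probability $1/(k+1)$ serves a given pair with probability at least $e^{-1}(k+1)^{-q}$. There are at most $(qN+1)^{k+q}$ pairs. By a union bound we can take
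$$m=\big\lceil3(k+1)^q(k+q)\ln(qN+1)\big\rceil .$$

Each stored hypothesis $h$ receives a level in $\{1,\dots,t\}$ and a bucket containing $S_h$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $y$ and the hypotheses of level at most $j$. For a bucket $B$, let $\mathcal B_j$ be generated by the hypotheses with level $j+1$ and bucket $B$. The label is not among the generators of $\mathcal B_j$.

**Balancing.** Given $S$, let $\mathcal P$ be generated by the surviving hypotheses, and let $p(b)=\Pr[y=b\mid\mathcal P]$. The best function of the survivors has error $e_S=\mathbb E\min(p(1),p(-1))$. When $e_S>\epsilon$, define
$$w=\frac{\min(p(1),p(-1))}{2e_S\,p(y)} .$$
Conditioning on $\mathcal P$ shows that
$$\mathbb Ew=1,\qquad 0\le w\le1/\epsilon,\qquad\mathbb E[wy\mid\mathcal P]=0. \tag{7}$$
The first two properties pass to conditional expectations and to averages, so the call in line 5 of Table 1 is allowed.

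*Table 1.* The LevelBoost algorithm.

```
LEVELBOOST(A, k, q, γ, ε)
1   P ← empty pool
2   while some set S of at most k features seen so far has e_S > ε do
3       w ← the balancing reweighting for S
4       for j ∈ {0,...,t−1} do w_j ← E[w | F_j]
5       h ← ROUND(A(S, (w_0 + ... + w_{t−1})/t))
6       B ← a bucket that contains S_h and avoids S
7       find j ∈ {0,...,t−1} with ‖E[h | F_j ∨ B_j] − E[h | B_j]‖₂ > δ
8       add h to P with level j+1 and bucket B
    Output: P
```

The average in line 5 is what saves the square root. It forces a single hypothesis to have an edge on average over all $t$ levels, while the variance of that hypothesis is divided among them.

**Lemma 1** *Line 7 always finds an index.*

**Proof:** Suppose it does not. Put $\mathcal G_j=\mathcal F_j\vee\mathcal B_j$, so that
$$\mathcal F_0\subseteq\mathcal G_0\subseteq\mathcal F_1\subseteq\mathcal G_1\subseteq\dots\subseteq\mathcal G_{t-1}. \tag{8}$$
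Write $w_j,h_j$ for the conditional expectations of $w,h$ given $\mathcal F_j$, and $w'_j,h'_j$ for those given $\mathcal G_j$.

Because $B$ avoids $S$, every hypothesis assigned to $B$ survives. Hence $\mathcal B_j\subseteq\mathcal P$, and (7) gives $\mathbb E\big[wy\,\mathbb E[h\mid\mathcal B_j]\big]=0$. Since the test in line 7 fails,
$$\mathbb E[wyh'_j]\le\delta\|w\|_2\le\delta/\sqrt\epsilon=\gamma/4 .$$
The label is $\mathcal F_j$-measurable, so the cross terms vanish in the expansion
$$\mathbb E[wyh'_j]=\mathbb E[w'_jyh'_j]=\mathbb E[w_jyh]+\mathbb E\big[y(w'_j-w_j)(h'_j-h_j)\big].$$
Average over $j$. The rounded hypothesis has edge at least $\gamma/2$ under the reweighting in line 5, so
$$\frac\gamma2\le\frac\gamma4+\frac\Gamma t,\qquad\text{where}\quad\Gamma=\sum_{j<t}\mathbb E\big[|w'_j-w_j|\,|h'_j-h_j|\big].$$
Since $t>4V/\gamma$, it suffices to prove $\Gamma\le V$.

Let $(a_i)$ and $(b_i)$ be the martingales obtained by conditioning $w$ and $h$ on the whole sequence (8). Then $\Gamma\le\sum_i\mathbb E|\Delta a_i\Delta b_i|$. Cauchy–Schwarz and the orthogonality of martingale differences give
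$$\Gamma\le\|w\|_2\|h\|_2\le1/\sqrt\epsilon .$$
This settles the general case.

Now suppose $|h|\le1$. Put $L=1/\epsilon$ and $a_i^*=\max(1,a_0,\dots,a_i)$. Taylor's theorem gives
$$a\ln(a/a')-a+a'\ge\frac{(a-a')^2}{2\max(a,a')} .$$
Apply this with $a=a_i$ and $a'=a_{i-1}$, noting that $a_{i-1}=0$ forces $a_i=0$. Taking expectations and telescoping yields
$$\sum_i\mathbb E\big[(\Delta a_i)^2/a_i^*\big]\le2\ln L .$$

Given the $l$th $\sigma$-algebra in (8), the conditional expectation of $\sum_{i\ge l}(\Delta b_i)^2$ is at most $5$, where $\Delta b_0=0$. The term $i=l$ contributes at most $4$, and the later terms at most $1$. Write $a_i^*$ as $a_0^*$ plus its nonnegative increments. Then
$$\sum_i\mathbb E\big[a_i^*(\Delta b_i)^2\big]\le5\,\mathbb E\max_ia_i^*\le5(1+\ln L).$$
The last step uses $a_i\le L$ and Doob's inequality $\Pr[\max_ia_i\ge s]\le1/s$. By Cauchy–Schwarz,
$$\Gamma\le\sqrt{10\ln L\,(1+\ln L)}\le4(1+\ln L).$$
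This proves $\Gamma\le V$ in the bounded case too. ∎

**Theorem 5** *For every distribution and every weak learner, LevelBoost returns a $k$-robust pool after at most*
$$\Big(\frac{k+q}{\gamma\epsilon}\Big)^{O(q/(\gamma\sqrt\epsilon))}$$
*calls. If the weak hypotheses take values in $[-1,1]$, the exponent can be replaced by $O(q\log(1/\epsilon)/\gamma)$. Neither bound depends on $n$.*

**Proof:** The pool is $k$-robust when the loop ends. We show that the loop cannot complete $N$ iterations.

Stop the algorithm after any number of iterations up to $N$. Let $N_j$ be the number of hypotheses of level at most $j$ at that moment, and let $\mathcal F_j^*$ be the value of $\mathcal F_j$. Measuring entropy in nats,
$$H(\mathcal F_j^*)\le(N_j+1)\ln\kappa .$$

Consider an iteration that added $h$ with level $j+1$ and bucket $B$. Since $|h|\le1/\rho$, Pinsker's inequality and the test in line 7 give
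$$I(h;\mathcal F_j^*\mid\mathcal B_j)\ge I(h;\mathcal F_j\mid\mathcal B_j)\ge\frac{\rho^2}{2}\,\big\|\mathbb E[h\mid\mathcal F_j\vee\mathcal B_j]-\mathbb E[h\mid\mathcal B_j]\big\|_2^2>\frac{\rho^2\delta^2}{2}.$$
Here $\mathcal F_j$ and $\mathcal B_j$ have their values at that iteration. In particular, $\mathcal B_j$ is generated by the hypotheses added earlier with the same level and bucket. By the chain rule, the left sides for a fixed level and bucket sum to at most $H(\mathcal F_j^*)$. Summing over the $m$ buckets gives
$$N_{j+1}+1\le\Lambda\,(N_j+1),\qquad\text{where}\quad\Lambda=1+\frac{2m\ln\kappa}{\rho^2\delta^2}.$$
Since $N_0=0$, the number of completed iterations is $N_t\le\Lambda^t-1$.

It remains to compare $\Lambda^t$ with $N$. Each of $t$, $q$, $1/\rho$, $1/\delta$ and $\ln\kappa$ is $O(Z)$. Therefore $\ln(qN+1)=O(CZ^3)$, $m=O(CZ^{q+4})$ and $\Lambda=O(CZ^{q+9})$, with absolute implied constants. Since $Z\ge4$, a large enough $C$ gives $\Lambda\le Z^{Cq}$. Thus $N_t<N$, and the two choices of $V$ give the two stated bounds. ∎

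## 5. The Resulting Exponents

Let $\gamma\le1/4$, $\epsilon\le1/7$ and $k\ge(q/(\gamma\epsilon))^4$. Write the optimal worst-case number of calls as a power of $k$. Table 2 bounds the exponent.

*Table 2.* Exponents of $k$. The first two lower bounds hold for unrestricted learners. The third uses a learner that handles reweightings bounded by $1/\epsilon$.

| Weak hypotheses | Combining rule | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb Eh^2\le1$ | any | $\Omega\big(q/(\gamma\sqrt\epsilon)\big)$ | $O\big(q/(\gamma\sqrt\epsilon)\big)$ |
| $\mathbb Eh^2\le1$ | nonnegative vote | $\Omega\big(q/(\gamma^2\epsilon)\big)$ | $O\big(q/(\gamma^2\epsilon)\big)$ |
| $\pm1$-valued | any | $\Omega\big(q/(\gamma\sqrt{\log(1/(\gamma\epsilon))})\big)$ | $O\big(q\log(1/\epsilon)/\gamma\big)$ |

The condition on $k$ ensures that $Z=k^{O(1)}$, and that $k/(4qr)\ge\sqrt k$ in each construction. The first row follows from Theorems 2 and 5. The second follows from Theorems 4 and 1, using $\binom{k+qT}{k}\le(k+1)^{qT}$.

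The third row follows from Theorems 3(a) and 5. Take $L=1/\epsilon$ and $r=\lfloor c/(\gamma\sqrt{\log(1/(\gamma\epsilon))})\rfloor$ for a small constant $c$. If this is zero, take $r=1$, where each measurement equals $y$ and the edge is $1$.

## 6. Discussion

The lower bounds concern which small pools exist. They therefore apply to randomized boosters and to every schedule for emphasizing features or examples. In particular, they cover any combination of FeatureBoost and AdaBoost that predicts from its surviving weak hypotheses. For $q=1$ they also cover corrupted features, since a corruption can replace a feature by a constant.

The examples use features that contain many measurements. In Theorem 2 with $q=1$, just $r$ measurements determine the label for any one deletion pattern. A predictor that handles all the patterns must keep at least a $1/r$ fraction of all the measurements.

LevelBoost shows that the exponent in Theorem 2 is optimal up to a constant factor, but it is not a practical learning method. It computes exact conditional expectations, searches over deletion sets, and ends with the Bayes rule on the surviving pool. We make no claim about its running time or sample size.

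The polynomial dependence of the exponent on $1/\epsilon$ requires unbounded hypotheses, as the second part of Theorem 5 shows. For $\pm1$-valued hypotheses and fixed $\epsilon$, the two exponents in Table 2 differ by a factor $O(\sqrt{\log(1/\gamma)})$.

## 7. Related Work

The notion of a $k$-robust set and the loop that searches for a destroying set are due to O'Sullivan et al. (2000). Theorem 1 combines their loop with the skew Bollobás theorem and with smooth boosting (Servedio, 2003; Barak, Hardt & Kale, 2009). We regard it as the bound available from earlier work. We know of no earlier lower bound for this problem in which the exponent of $k$ grows as the edge shrinks.

The closest result in boosting is that of Alon, Gonen, Hazan and Moran (2023). With no missing features, $\Omega(1/\gamma^2)$ calls can be necessary (Freund, 1995). They show that for base classes of bounded VC dimension, rules more complex than votes need only $\tilde O(1/\gamma)$ calls. Our quadratic gap is in the exponent of $k$ and needs no capacity assumption. Their method separates pairs of training examples, whereas ours compares two martingales.

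Globerson and Roweis (2006) and Dekel, Shamir and Xiao (2010) train a single linear classifier against feature deletion. Montasser, Hanneke and Srebro (2020) count calls to a non-robust PAC learner when the aim is a classifier robust to perturbations. In geometry, Montejano and Oliveros (2011) prove versions of Carathéodory's theorem that tolerate deleted points, with bounds that depend on the dimension.

Several of our tools are borrowed:

- Equations (3) and (4) are the efficiency and null-player properties of the Shapley value.
- The weights in Theorem 2 spread a unit flow over a lattice of subsets and balance its energy against the size of a dual witness. This is the method of learning graphs (Belovs, 2012).
- Balancing the labels within each cell of a partition appears in Kearns and Mansour (1999).
- The buckets are a cover-free family, an idea that goes back to Kautz and Singleton (1964).
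- The count in Theorem 5 is an entropy increment argument of the kind used by Tao (2006).
- The bounded case of Lemma 1 follows the martingale proof of Fefferman's inequality (Garsia, 1973).

## 8. Future Work

For $\pm1$-valued hypotheses and an *unrestricted* learner, the edge in Theorem 3(b) shrinks as $k$ grows. That theorem excludes a bound polynomial in $k$ and $1/\gamma$, but it does not determine the exponent for fixed $\gamma$. Queries with very concentrated weights might help in this setting.

Theorem 4 needs the weights to be nonnegative. For votes with arbitrary real weights, our results place the exponent between $\Omega(q\tau)$ and $O(q\tau^2)$.

We also do not know the answer when each feature supplies only one weak hypothesis, or when the learner tolerates $2k$ missing features and the pool need tolerate only $k$. Either assumption might permit a polynomial guarantee.

## 9. Summary

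A weak learner that tolerates any $k$ missing features cannot in general be boosted to a $k$-robust pool in a number of calls polynomial in $k$ and $1/\gamma$. For real-valued weak hypotheses on $q$ vector-valued features, in the parameter range of Section 5, the optimal exponent of $k$ is $\Theta(q/(\gamma\sqrt\epsilon))$. The Shapley values of a random game give the lower bound, and LevelBoost attains it when only calls are counted. Restricting the final rule to nonnegative votes raises the exponent to $\Theta(q/(\gamma^2\epsilon))$.
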